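# Ridesharing of Personal Vehicles on Inverse Trees with a Few Extra Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ridesharing problem with stop constraint, $l$ individuals travel to a common destination on fixed paths, and some of them are selected to drive everyone there. Individual $i$ has $n_i\le K$ spare seats and accepts at most $\delta_i$ pick-up stops. Even when the paths form an inverse tree, it is NP-hard to approximate the minimum number of drivers, or their minimum total distance, within a constant factor. We ask how many extra stops bring the optimum within reach.

For inverse trees we give two algorithms. Both respect every seat capacity and, for arbitrary non-negative driver costs, pay at most the optimum under the original stop limits. The first asks driver $i$ for at most $\min\{2\delta_i,\lceil(1+\varepsilon)\delta_i\rceil+1\}$ stops and runs in quasi-polynomial time $l^{O(\varepsilon^{-1}\log^2 l)}$, for $0<\varepsilon\le 1/2$. The second asks for $O(\delta_i\log^\gamma K+\log K)$ stops and runs in polynomial time, for any fixed $0<\gamma\le1$. We also prove that reaching the optimum with $\delta_i+O(\delta_i^{1-\gamma})$ stops is NP-hard.

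## 1 Introduction

A commuter who offers rides sets two limits: the number of passengers in the car and the number of stops on the way. The first limit is physical, while the second is a preference. A driver who would like to stop once may well agree to stop twice if this takes many cars off the road. This paper studies the algorithmic value of such a concession.

Gu, Liang and Zhang [6, 7, 8] related the complexity of ridesharing to five conditions:

1. The trips share their destination, or share their source.
2. No driver makes a detour.
3. Every trip has one preferred path.
4. No driver's stop limit is below the capacity of the vehicle.
5. The trips share one time window.

With all five conditions and a transitive serve relation, the number of drivers and their total distance can each be minimized in polynomial time [7]. Without Condition (4), neither can be approximated within a constant factor unless P = NP [8, Theorems 3.1 and 3.2]. In the hard instances, the paths form an inverse tree and every stop limit is 0 or 1. The best published ratio we know for the number of drivers is $\frac{K+2}{2}$, where $K$ is the largest capacity. It is obtained in [8] both from carpool matching [11] and by a direct algorithm for inverse trees.

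These results treat the stop limits as rigid. We ask instead: *by how much must an algorithm exceed the stop limits in order to use no more drivers than an optimal solution that obeys them?* Guarantees of this form are familiar from bounded-degree spanning trees [13], but we have not found the question studied for ridesharing.

The closest earlier work is by Beaumont, Eyraud-Dubois, Thraves Caro and Rejeb [2]. They consider a given set of servers with capacities and degree bounds, where every server may serve every client. With one extra connection per server, they match the optimal throughput in polynomial time. For identical servers, bin packing with splittable items and cardinality constraints [3, 4] is closely related. Ridesharing adds two difficulties. Drivers from different branches of the tree reach different passengers, and the drivers must be selected from a heterogeneous population.

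Let OPT be the minimum cost under the original stop limits. For instances with $l$ trips on an inverse tree, we prove the following.

1. For fixed $0<\gamma\le1$, it is NP-hard to reach OPT with $\delta_i+O(\delta_i^{1-\gamma})$ stops, for both objectives. In particular, no constant number of extra stops suffices for all instances (Theorem 3.1).
2. For $0<\varepsilon\le1/2$, cost at most OPT can be reached with $\min\{2\delta_i,\lceil(1+\varepsilon)\delta_i\rceil+1\}$ stops in $l^{O(\varepsilon^{-1}\log^2l)}$ time (Theorem 5.1).
3. For fixed $0<\gamma\le1$, cost at most OPT can be reached with $O(\delta_i\log^\gamma K+\log K)$ stops in polynomial time (Theorem 6.1).

Unless NP has quasi-polynomial time algorithms, the second result is tight in two respects. The allowance $\varepsilon\delta_i$ cannot be lowered to $O(\delta_i^{1-\gamma})$, by the first result. The factor 2 cannot be lowered either, because a smaller factor leaves the hard instances of [8] unchanged.

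Both algorithms rest on a rounding theorem, which turns a local majorization condition on the tree into an assignment with one extra stop per driver (Theorem 4.1). Its elementary step, filling a car from consecutive groups of a sorted list, comes from [2]. Grouping by rank goes back to bin packing [10]. Jayaprakash and Salavatipour [9] paid for such a grouping by duplicating a small fraction of the tours in vehicle routing on trees. We pay for it by splitting a small fraction of the pick-ups.

**Application to commuting.** In the campus scenario of [8], drivers accept only a few stops. If all limits are at most 1, Theorem 5.1 reaches OPT with one extra stop per driver. If the limits are bounded by a constant, two extra stops suffice, and the fraction of drivers who need the second can be made arbitrarily small. The running times are large, so these results concern what is computable rather than what is ready for deployment.

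Section 2 fixes the notation, and Section 3 contains the hardness result. The rounding theorem is proved in Section 4. Sections 5 and 6 present the two algorithms, and Section 7 lists open questions.

## 2 Preliminaries

We use the inverse tree setting of [8, Section 7]. The distinct sources of the trips $R=\{1,\dots,l\}$ are the *nodes* of a tree $\Gamma$ whose arcs point toward a sink. We call this direction *downstream*. Such a tree arises whenever preferred paths do not separate after they meet, as with unique shortest paths to the destination. A forest is handled one component at a time. We assume that $\Gamma$ is given.

| Notation | Definition |
|---|---|
| $R(\mu)$ | The non-empty set of trips with source $\mu$ |
| $\mathrm{node}(i)$ | The source of trip $i$ |
| $n_i$, $\delta_i$ | The number of spare seats and the stop limit of $i$ |
| $c_i\ge0$ | The cost of selecting $i$ as a driver |
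| $\mathrm{stop}(i)$ | The number of nodes other than $\mathrm{node}(i)$ where $i$ picks up passengers |

A *solution* selects a set $S\subseteq R$ of drivers and assigns every other trip to a driver. Driver $i$ receives at most $n_i$ trips, all from $\mathrm{node}(i)$ or downstream of it. The cost is $\sum_{i\in S}c_i$, which covers both the number of drivers and their total distance. OPT is the least cost of a solution with $\mathrm{stop}(i)\le\delta_i$ for all $i\in S$. We may assume $\delta_i\le n_i\le K$ and $2\le K\le l$. Logarithms have base 2 unless a base is shown.

A *plan* consists of $S$ and integers $0\le h_i\le n_i$ for $i\in S$, where $h_i$ counts passengers who board at $\mathrm{node}(i)$. We require that every node has non-negative *demand*
$$w_\mu=|R(\mu)|-\sum_{i\in S\cap R(\mu)}(1+h_i).$$
To complete a plan, these $w_\mu$ passengers must be placed in the remaining $n_i-h_i$ seats of the drivers.

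Fix an optimal solution and its plan. A *lot* is the non-empty set of passengers that one of its drivers picks up at one stop. Driver $i$ has at most $\delta_i$ lots, and the lots at $\mu$ have total size $w_\mu$.

We refine $\Gamma$ into an inverse tree $T$ with $O(l)$ vertices. Each trip becomes a leaf. For each node $\mu$, the leaves $R(\mu)$ and the in-neighbors of $\mu$ in $\Gamma$ are joined by a binary tree of *join vertices*, which feeds the only arc entering $\mu$. The sink gets a dummy leaving arc. Leaf $i$ reaches $\mu$ in $T$ exactly when $i$ may pick up at $\mu$. Each lot thus follows a directed path from its driver to its node.

A plan puts a *counter* on every arc of $T$:

- The arc leaving leaf $i$ has counter $1+h_i$ if $i\in S$, and 0 otherwise.
- The arc leaving a join vertex has the sum of the two entering counters.
- The arc leaving a node has counter 0.

The counter entering $\mu$ equals $|R(\mu)|-w_\mu$. So the counters determine the demands, and the requirement $w_\mu\ge0$ can be checked at $\mu$.

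A *cluster* is a connected set of vertices of $T$. It has exactly one leaving arc. We use a standard balanced decomposition, in the style of top trees [1].

**Lemma 2.1.** *In polynomial time, $T$ can be split recursively into single vertices, deleting one arc at a time, so that the hierarchy has height $H=O(\log l)$ and each of its clusters has at most two entering arcs.*

*Proof.* The maximum degree is 3. So a cluster with at most one entering arc can be split into two parts, each with at most $3/4$ of its vertices. Both parts have at most two entering arcs.

In a cluster with two entering arcs, let $u$ be the vertex where the paths from these arcs meet. Delete, one by one, the at most three arcs of the cluster incident to $u$. The part containing $u$ keeps two entering arcs and ends as $\{u\}$. Every other part has one entering arc. Hence sizes fall by a factor $3/4$ within every four levels. ∎

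From now on, clusters are those of this hierarchy. A cluster $C$ with more than one vertex is split at an arc $f_C$, which goes from its part $C_1$ to its part $C_2$.

## 3 NP-hardness for a sublinear number of extra stops

Fix $\lambda\ge1$ and $0<\gamma\le1$. Call a solution *relaxed* if $\mathrm{stop}(i)\le\delta_i+\lambda\delta_i^{1-\gamma}$ for every driver $i$.

We reduce from 3-partition, which is strongly NP-hard [5]. The input consists of integers $a_1,\dots,a_{3r}$ with sum $rM$ and $M/4<a_g<M/2$. The question is whether they can be divided into $r$ sets of sum $M$.

Choose an integer $L$, polynomial in $r$ and $M$, such that
$$L/r^2-1>4W,\qquad\text{where } W=2r^3M+3r^3x\ \text{ and }\ x=\lambda(ML)^{1-\gamma}.$$
For $1\le j\le r$, let $f(j)=\sum_{\theta=1}^r\min(j,\theta)\le r^2$ and $m_j=\lfloor L/f(j)\rfloor$. Then $m_j>4W$. The ridesharing instance is as follows.

- A directed path, the *trunk*, has $Mm_j$ nodes with $j$ trips each, for every $1\le j\le r$. These trips have capacity 0 and stop limit 0.
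- Each of the nodes $u_1,\dots,u_{3r}$ has an arc to the first node of the trunk. Node $u_g$ has $r$ trips $(g,1),\dots,(g,r)$. Trip $(g,j)$ has stop limit $a_gm_j$ and capacity $ja_gm_j+r-1$.

The road network is this tree with the destination attached to the sink. All edges have length 1. Every solution has a driver at each $u_g$.

**Lemma 3.1.** *If the 3-partition instance is solvable, there is a solution with $3r$ drivers that obeys the stop limits. If there is a relaxed solution with $3r$ drivers, the 3-partition instance is solvable.*

*Proof.* Given a partition, let $(g,j)$ drive when $a_g$ is in the $j$th set. This driver takes the other $r-1$ trips of $u_g$ and $a_gm_j$ entire trunk nodes of size $j$. Everyone is served.

Conversely, a relaxed solution with $3r$ drivers has exactly one driver $(g,j_g)$ at each $u_g$ and no others. This driver has $j_ga_gm_{j_g}$ seats for the trunk and makes at most $a_gm_{j_g}+x$ stops. Let $B_j=\sum_{g:j_g=j}a_g$. Since $\min(\cdot,\theta)$ is subadditive, summing it over all pick-ups on the trunk gives
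$$\sum_jMm_j\min(j,\theta)\le\sum_g\min\bigl(j_ga_gm_{j_g},\,(a_gm_{j_g}+x)\theta\bigr)\le\sum_jB_jm_j\min(j,\theta)+3rx\theta .$$
So $\Delta(\theta)=\sum_j(B_j-M)m_j\min(j,\theta)$ is at least $-3r^2x$ for $1\le\theta\le r$. Because $\sum_j(B_j-M)=0$, we also have
$$\sum_{\theta=1}^r\Delta(\theta)=\sum_j(B_j-M)\bigl(m_jf(j)-L\bigr)\le2r^3M.$$
Therefore $|\Delta(\theta)|\le W$ for $\theta=1,\dots,r$. Moreover, $\Delta(0)=0$ and $\Delta(r+1)=\Delta(r)$. Taking second differences,
$$|B_j-M|\,m_j=|2\Delta(j)-\Delta(j-1)-\Delta(j+1)|\le4W<m_j .$$
Hence $B_j=M$ for every $j$. ∎

**Theorem 3.1.** *For fixed $\lambda\ge1$ and $0<\gamma\le1$, it is NP-hard on inverse trees to find a solution of cost at most OPT with $\mathrm{stop}(i)\le\delta_i+\lambda\delta_i^{1-\gamma}$ for all drivers. This holds for the number of drivers and for their total distance.*

*Proof.* The instance has polynomial size, so Lemma 3.1 settles the number of drivers. All nodes $u_g$ have the same distance $\ell$ to the destination, and every trip has positive length. Thus a solution has total distance at most $3r\ell$ exactly when it has $3r$ drivers. ∎

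## 4 Rounding with one extra stop

A *car* is a pair $(n,d)$ of non-negative integers. Cars with $d=0$ are discarded, and the *ratio* of any other car is $n/d$. A set of cars *carries* a collection of groups of passengers if the passengers can be distributed so that each car $(n,d)$ gets at most $n$ of them, from at most $d+1$ groups.

For a finite multiset $A$ of non-negative numbers, a set $\mathcal C$ of cars and $\theta\ge0$, define
$$F_A(\theta)=\sum_{a\in A}\min(a,\theta),\qquad F_{\mathcal C}(\theta)=\sum_{(n,d)\in\mathcal C}\min(n,d\theta).$$
Inequalities between these functions are meant for all $\theta\ge0$. They are a form of weak majorization [12]. Splitting an element of $A$ does not decrease $F_A$. If $A$ has at most $d$ elements and sum at most $n$, then $F_A(\theta)\le\min(n,d\theta)$.

The idea is to serve each node by a set of cars whose remaining resources behave like a single car. That car again has one extra stop, so extra stops do not accumulate along the tree.

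### 4.1 Serving one node

**Lemma 4.1.** *Let $(n,d)$ be a car, and let groups have sizes $0\le a_1\le\dots\le a_m$ with $m\ge d+1$. Suppose the $d$ smallest sizes sum to at most $n$ and the $d+1$ largest sum to at least $n$. Then the car can take exactly $n$ passengers, namely $d$ entire groups and a part of one more.*

*Proof.* Take the least $j$ with $a_j+\dots+a_{j+d}\ge n$. Then $a_j+\dots+a_{j+d-1}\le n$, by assumption if $j=1$ and by minimality otherwise. ∎

This step leaves $m-d$ groups, some possibly empty.

**Lemma 4.2.** *Let $\mathcal B$ be a non-empty set of cars $(n_i,d_i)$, with $N=\sum n_i$ and $D=\sum d_i$. Let $0\le w\le N$ be an integer. Suppose that*

*(a) $(D-1)n_i\le d_i(N-w)$ for all $i$, or*

*(b) $(D-1)n_i\ge d_i(N-w)$ for all $i$.*

*Then $\mathcal B$ carries a group of size $w$ together with any $D$ or fewer other groups of total size at most $N-w$.*

*Proof.* By adding empty groups and dummy passengers, assume there are exactly $D$ other groups, of total size $N-w$. We use induction on $|\mathcal B|$. A single car takes everyone. Otherwise put $\rho=(N-w)/(D-1)$, and note that $D\ge d_i+1$ for all $i$.

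(a) All ratios are at most $\rho$. Let $(n,d)$ have the largest ratio. The $d$ smallest other groups have total at most $d(N-w)/D\le dN/D\le n$. The $d+1$ largest have total at least
$$(d+1)(N-w)/D\ge d\rho\ge n.$$
Fill this car from the other groups by Lemma 4.1. There remain $D-d$ other groups, of total $N-n-w\ge(D-d-1)\rho$. So (a) holds for the remaining cars.

(b) All ratios are at least $\rho$. Let $(n,d)$ have the smallest ratio.

Suppose first that the $d$ largest other groups have total at most $n$, and give them to this car. Every other group still unassigned has size at most $n/d$. So each remaining car $(n_i,d_i)$ can take $d_i$ of them. Exactly $w$ seats are then free, and the cars share the group of size $w$.

Otherwise Lemma 4.1 applies to the other groups, since the $d$ smallest have total at most $d(N-w)/D\le d\rho\le n$. It leaves $D-d$ of them, of total $N-n-w\le(D-d-1)\rho$. So (b) holds for the remaining cars. ∎

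**Lemma 4.3.** *Let $w$ be a positive integer with $F_A(\theta)+\min(w,\theta)\le F_{\mathcal C}(\theta)$. In polynomial time one can find $\mathcal B\subseteq\mathcal C$ satisfying the hypothesis of Lemma 4.2 such that $F_A\le F_{\mathcal C'}$, where $\mathcal C'$ is obtained from $\mathcal C$ by replacing $\mathcal B$ with the car $(N-w,D-1)$.*

*Proof.* Let $\mathcal C^+$ consist of the cars of ratio greater than $w$, and $\mathcal C^-$ of the rest. Let $s=\sum_{(n,d)\in\mathcal C^+}d$. Let $k$ be the number of elements of $A$ greater than $w$. Then
$$F_A(\theta)\le F_A(w)+k(\theta-w).\tag{4.1}$$
In each case below we list some cars, with ratios $\rho_1,\dots,\rho_m$. We write $N_r,D_r$ for the totals of the first $r$ cars, and let $\mathcal B$ consist of these cars for a suitable $r$.

*Case 1: $k\le s-1$.* List $\mathcal C^+$ by increasing ratio. Take the least $r<m$ with $N_r-w\le(D_r-1)\rho_{r+1}$, or $r=m$ if there is none. Then
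$$N-w\ge(D-1)\rho_r.$$
For $r=1$ this follows from $w<\rho_1$, and for $r>1$ from the minimality of $r$. So $N\ge w$ and (a) holds.

If $D\ge2$, put $\rho=(N-w)/(D-1)$. If $D=1$, then $r=1$ and $N>w$, which forces $m=1$. In that case put $\rho=\infty$.

*Case 2: $k\ge s$.* List $\mathcal C^-$ by decreasing ratio, and set $\rho_{m+1}=0$. We have
$$sw+w\le F_A(w)+w\le F_{\mathcal C}(w)=sw+N_m,$$
so $N_m\ge w$. Hence there is a least $r\ge1$ with $N_r-w\ge(D_r-1)\rho_{r+1}$. As in Case 1, $\rho_1\le w$ and the minimality of $r$ give $N-w\le(D-1)\rho_r$. So $N\ge w$ and (b) holds.

If $D\ge2$, put $\rho=(N-w)/(D-1)$. If $D=1$, then $N=w$, and we put $\rho=w$.

In both cases, let $U$ be the closed interval between $w$ and $\rho$. The ratios of $\mathcal B$ lie in $U$, and no ratio of $\mathcal C\setminus\mathcal B$ lies in its interior. The functions
$$F_{\mathcal B}(\theta)\qquad\text{and}\qquad\min(w,\theta)+\min(N-w,(D-1)\theta)$$
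both equal $D\theta$ up to the left end of $U$, and both equal $N$ from its right end on. Thus, outside the interior of $U$,
$$F_{\mathcal C'}(\theta)=F_{\mathcal C}(\theta)-\min(w,\theta)\ge F_A(\theta).$$
In particular, this holds at $\theta=w$.

On $U$, the function $F_{\mathcal C'}$ is affine. In Case 1 its slope is $s-1\ge k$, and $U$ lies to the right of $w$. In Case 2 its slope is $s\le k$, and $U$ lies to the left of $w$. By (4.1), $F_A\le F_{\mathcal C'}$ on $U$ as well. ∎

### 4.2 Serving the whole tree

**Definition 4.1.** Give each leaf $i$ of $T$ a car $(n'_i,d_i)$ and each other vertex $v$ an integer demand $w'_v\ge0$. A *certificate* is a family of multisets $A_v$, one for each vertex, such that
$$F_{A_i}(\theta)\le\min(n'_i,d_i\theta)\quad\text{for every leaf } i,$$
$$F_{A_v}(\theta)+\min(w'_v,\theta)\le\sum_{(u,v)\in E(T)}F_{A_u}(\theta)\quad\text{for every other vertex } v.$$

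**Theorem 4.1.** *Given a certificate, one can assign all demand to upstream leaves in polynomial time, so that leaf $i$ gets at most $n'_i$ passengers from at most $d_i+1$ vertices.*

*Proof.* Going downstream, we construct sets of cars $\mathcal C_v$ with $F_{A_v}\le F_{\mathcal C_v}$. A leaf starts with its own car. At any other vertex $v$, take the union of the sets of its in-neighbors. If $w'_v>0$, Lemma 4.3 applies to this union with $A=A_v$ and $w=w'_v$. It replaces a subset $\mathcal B_v$, with totals $N$ and $D$, by a new car $(N-w'_v,D-1)$. Every car, original or new, belongs to at most one set $\mathcal B_v$.

Now undo the replacements in reverse order. When $v$ is reached, the car created at $v$ holds at most $N-w'_v$ passengers in at most $D$ groups. Each group waits at a single vertex downstream of $v$. The car holds nobody if it was discarded or never used again.

By Lemma 4.2, $\mathcal B_v$ carries these groups together with the demand of $v$. Each car $(n,d)\in\mathcal B_v$ now holds at most $n$ passengers in at most $d+1$ groups, all downstream of the vertex where it was created. At the end, only the original cars hold passengers. ∎

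## 5 A quasi-polynomial time algorithm

### 5.1 The algorithm

Fix $0<\varepsilon\le1/2$, and let $q=\lceil1/\varepsilon\rceil$ and $J=1+\lceil2q\log l\rceil$. Every cluster $C$ with more than one vertex gets *size boxes* $0,\dots,\lfloor\log K\rfloor$ and *rank boxes* $1,\dots,J$.

**Definition 5.1.** A *sketch* consists of a plan, integer thresholds $K\ge\tau^C_1\ge\dots\ge\tau^C_{J+1}\ge1$ for each such cluster, and positive integers called *offers* and *requests*. Each offer and each request is placed in one box, subject to the following rules.

- **(S1)** Driver $i$ issues at most $\delta_i$ offers, of sum at most $n_i-h_i$. Node $\mu$ issues requests of sum $w_\mu$.
- **(S2)** A box of $C$ receives offers only from leaves in $C_1$, and requests only from nodes in $C_2$ downstream of $f_C$.
- **(S3)** In every box, the offers and the requests are equal in number and equal in sum.
- **(S4)** Offers in size box $j$ come from drivers with $\delta_i=1$ and lie in $[2^j,2^{j+1})$. Offers in rank box $j$ of $C$ come from drivers with $\delta_i\ge2$ and lie in $[\tau^C_{j+1},\tau^C_j]$.
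- **(S5)** The numbers $m_1,\dots,m_J$ of offers in the rank boxes of a cluster satisfy $m_j\le\max\{1,\lfloor(m_1+\dots+m_{j-1})/q\rfloor\}$.

The cost of a sketch is the cost of its drivers. A sketch does not match offers to requests. By (S2), however, every driver with an offer in a box passes every node with a request in that box.

Algorithm 1 has three phases.

**(Phase-I)** Compute a sketch of minimum cost.

**(Phase-II)** Serve the requests of each size box with the offers of that box.

**(Phase-III)** For each cluster, list the offers of its rank boxes in the order of the boxes. Cut the list into consecutive *batches* of $q$ offers, ignoring an incomplete last batch. Choose one offer from every batch, with at most $\lceil\delta_i/q\rceil$ offers of driver $i$ chosen over all clusters. Replace each chosen offer $p$ by two offers $p/2$. Then serve the requests of all rank boxes by one application of Theorem 4.1.

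### 5.2 Analysis of the algorithm

**Lemma 5.1.** *Some sketch has cost OPT, and a sketch of minimum cost can be computed in $l^{O(\varepsilon^{-1}\log^2l)}$ time.*

*Proof.* Take the optimal plan. For each lot, let its driver issue an offer and its node issue a request, both equal to the size of the lot. Put the two in one box of the smallest cluster $C$ containing both the driver and the node. The path of the lot uses $f_C$, so (S1)–(S3) hold.

Lots of drivers with $\delta_i=1$ go to size boxes according to (S4). The other lots of $C$ fill the rank boxes in non-increasing order of size, each box taking as many as (S5) permits. Every full box after the first multiplies the number of placed lots by at least $1+1/(2q)$. There are at most $l$ lots, so $J$ boxes suffice. Let $\tau_j^C$ be the largest size in box $j$, or 1 if the box is empty or $j=J+1$. This gives a sketch of cost OPT.

To find a cheapest sketch, we use dynamic programming over the clusters. A state of $C$ records:

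- the counters on the at most three boundary arcs of $C$;
- the thresholds of each cluster strictly containing $C$;
- for each box of those clusters, the number and sum of the offers issued in $C$, and likewise for the requests.

These are $O(HJ)$ integers between 0 and $l$. For each state we keep the cheapest choices at the vertices of $C$ that produce it. The choices must obey the counter rules, (S1), (S2) and (S4). They must also obey (S3) and (S5) for $C$ and all clusters inside it.

At a single vertex, a state is tested directly: $m$ integers in an integer interval $[a,a']$ can have sum $z$ exactly when $ma\le z\le ma'$. For a larger cluster, try all pairs of states of $C_1$ and $C_2$ that agree on the thresholds and on the counter of $f_C$. Check (S3) and (S5) for the boxes of $C$, and add up the records of the other boxes. The time is $l^{O(HJ)}$. ∎

**Lemma 5.2.** *Phase-II can be carried out with at most two stops per driver.*

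*Proof.* Consider size box $j$, with $m$ offers and $m$ requests of the same sum. We use induction on $m$, allowing requests of size zero. The case $m\le1$ is clear.

For $m\ge2$, let $p$ be the largest offer and let $\bar p\ge2^j$ be the average offer. The smallest request is at most $\bar p\le p$. The two largest requests sum to at least $2\bar p>p$. Lemma 4.1 fills the car $(p,1)$ from two requests, and leaves $m-1$ offers and $m-1$ requests of the same sum. Each driver in this phase has only one offer. ∎

**Lemma 5.3.** *The choice in Phase-III exists and can be found in polynomial time. For a cluster $C$, let $O_C$ be the multiset of offers in its rank boxes after the halving, and let $Q_C$ be the multiset of requests in these boxes. Then $F_{Q_C}\le F_{O_C}$.*

*Proof.* Form a bipartite multigraph between batches and drivers, with one edge for each offer in a batch. Give every edge weight $1/q$. Each batch has total weight 1, and driver $i$ has total weight at most $\delta_i/q$. The choice follows from the integrality of network flows.

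Fix $\theta$, and first consider the offers before the halving. Let $z_j$ be the sum of the offers in rank box $j$. By (S3), the requests of this box contribute at most $\min(z_j,m_j\theta)$ to $F_{Q_C}(\theta)$. The offers contribute exactly this amount if they are all at least $\theta$, or all at most $\theta$.

By (S4), at most one box $j$ has offers strictly on both sides of $\theta$. If there is none, we are done, since halving does not decrease $F$. Otherwise $m_j\ge2$ and $\tau:=\tau_j^C>\theta$. The offers of box $j$ contribute at least $\max\{0,z_j-m_j(\tau-\theta)\}$. So they fall short of its requests by at most
$$m_j\min(\theta,\tau-\theta).$$

By (S5), the boxes before $j$ contain at least $m_j$ complete batches. Hence at least $m_j$ offers $p\ge\tau$ are halved. Each of these halvings increases the contribution of the offers by
$$\min(p,2\theta)-\theta\ge\min(\theta,\tau-\theta).$$
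This covers the shortfall. ∎

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$. On an inverse tree, Algorithm 1 computes in $l^{O(\varepsilon^{-1}\log^2l)}$ time a solution of cost at most OPT in which every driver $i\in S$ has*
$$\mathrm{stop}(i)\le\min\{2\delta_i,\ \lceil(1+\varepsilon)\delta_i\rceil+1\}.$$
*Moreover, at most $\varepsilon\sum_{i\in S}\delta_i$ drivers exceed their limit by more than one stop.*

*Proof.* The cost and the time of Phase-I follow from Lemma 5.1, and the other phases take polynomial time. Drivers with $\delta_i=0$ make no stop. Drivers with $\delta_i=1$ are covered by Lemma 5.2.

For a driver with $\delta_i\ge2$, let $k_i$ be the number of its halved offers, and give it the car $(n_i-h_i,\delta_i+k_i)$. All other leaves get $(0,0)$. Let $w'_v$ be the sum of the requests of $v$ in rank boxes.

We build a certificate. Route each offer in $O_C$ from its leaf to the tail of $f_C$. Route each request in $Q_C$ from the tail of $f_C$ to its node. Let $A_v$ be the multiset routed over the arc leaving $v$.

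To obtain $A_v$, start from the numbers entering $v$, or from the offers of $v$ if it is a leaf. At most two changes occur:

- The requests issued by $v$ are removed. This lowers $F$ by at least $\min(w'_v,\theta)$.
- If the leaving arc is $f_C$, then $O_C$ is replaced by $Q_C$. By Lemma 5.3, this does not raise $F$.

Together with (S1), this shows that the $A_v$ form a certificate. Theorem 4.1 gives $\mathrm{stop}(i)\le\delta_i+k_i+1$.

Finally, $k_i\le\lceil\varepsilon\delta_i\rceil$, and $\lceil\varepsilon\delta_i\rceil+1\le\delta_i$ for $\delta_i\ge2$. This proves the bound on the stops. The last claim holds because $\sum_ik_i$ is the number of batches, which is at most $\sum_{i\in S}\delta_i/q$. ∎

## 6 A polynomial time algorithm

### 6.1 The algorithm

Let $b$ be a power of two with $2\le b\le K$, and let $t=\lfloor\log_bK\rfloor$. The *class* of a positive integer $p$ is $\mathrm{cl}(p)=\min\{t,\lfloor\log_bp\rfloor\}$.

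We temporarily regard seats as divisible and give them *grades* $0,\dots,t$. A seat of grade $j$ has *price* $b^{-j}$, which estimates its share of a stop. It may be used at node $\mu$ only if $j\le\mathrm{cl}(w_\mu)$.

A *stock* is a vector $0\le G_0\le\dots\le G_t$, where $G_j$ is the amount of seats of grade at most $j$. With $G_{-1}=0$, its price is
$$\pi(G)=\sum_{j=0}^t(G_j-G_{j-1})b^{-j}.$$
The price is non-decreasing in every coordinate. If $G\ge G'$ coordinatewise, then $G$ can stand in for $G'$: matching the seats in increasing order of grade replaces each seat of $G'$ by one of no larger grade.

Let $\eta=1/(4bH)$, and define
$$(\Lambda G)_j=(1-\eta)G_j+\eta G_{j+1},\qquad\text{where } G_{t+1}=G_t.$$
This linear, monotone map lowers by one the grade of an $\eta$-fraction of the seats of each positive grade. For every stock $G$,
$$\Lambda G\ge G,\qquad(\Lambda G)_t=G_t,\qquad\pi(\Lambda^{4H}G)\le(1+\eta b)^{4H}\pi(G)\le3\pi(G).\tag{6.1}$$

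Represent a lot of size $p$ and class $c$ by the stock $G_j=p\,(2b)^{-\max(0,c-j)}$. It has $p$ seats, all of grade at most $c$. Its price is at most $pb^{-c}\sum_{j\le c}2^{j-c}\le2b$. A *true stock* is the sum of these stocks over some set of lots. True stocks can be approximated from a short list, without knowing the lots.

**Lemma 6.1.** *In $H^tl^{O(1)}$ time one can list a family $\mathcal N$ of stocks with the following property. For every true stock $G$ and every integer $0\le a\le4H$, some member of $\mathcal N$ lies between $\Lambda^aG$ and $\Lambda^{a+1}G$.*

*Proof.* It suffices to treat $a=0$ and then apply $\Lambda^0,\dots,\Lambda^{4H}$ to the list.

Let $x_j=G_j-G_{j-1}$, so that $x_{t+1}=0$. For one lot of class $c$, we have $G_j/2\le x_j\le G_j$ for $j\le c$, and $x_j=0$ for $j>c$. Summing over lots, every true stock satisfies $x_{j+1}\le4bx_j$. Each non-zero $x_j$ lies between $1/(2K^2)$ and $l$.

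Let $u_j$ be $x_j$ rounded down to an integer power of two, with $u_j=0$ if $x_j=0$. Define $\hat G_t=G_t$. For $j<t$, let $\hat G_j$ be $G_j$ rounded up to a multiple of $\eta u_{j+1}$. If $u_{j+1}=0$, put $\hat G_j=G_j$, which then equals $G_t$. For $j<t$,
$$G_j\le\hat G_j\le G_j+\eta x_{j+1}=(\Lambda G)_j\le G_{j+1}.$$
So $\hat G$ is a stock between $G$ and $\Lambda G$.

We now enumerate all candidates for $\hat G$.

- The sequence $u_j/(4b)^j$ is non-increasing, has $O(\log l)$ terms, and takes values in a fixed set of size $O(\log l)$. So there are $l^{O(1)}$ choices for $u$.
- There are $l+1$ choices for $\hat G_t$.
- Since $4b\eta\le1$, we have $0\le\hat G_{j+1}-\hat G_j\le x_{j+1}+\eta x_{j+2}\le4u_{j+1}$. Given $u$ and $\hat G_{j+1}$, this leaves at most $4/\eta+1\le17bH$ choices for $\hat G_j$.

The bound follows from $(17b)^t=K^{O(1)}$. ∎

Algorithm 2 is a dynamic program over the clusters. An *entry* of $C$ is indexed by the counters on its boundary arcs, an *import* $I_e\in\mathcal N$ for each entering arc $e$, and an *export* $E\in\mathcal N$. It stores the cheapest plan for the trips in $C$ that the following rules produce.

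**(Single vertices)** The counters obey the rules of Section 2.

- A driver $i$ may export any $E$ with $E_t\le n_i-h_i$ and $\pi(E)\le6b\delta_i$.
- All other vertices export 0.
- A node $\mu$ with $w_\mu>0$ must import at least $w_\mu$ seats of grade at most $\mathrm{cl}(w_\mu)$.

**(Larger clusters)** Take entries $(I^1_e;E^1)$ of $C_1$ and $(I^2_e;E^2)$ of $C_2$ with the same counter on $f=f_C$. Their plans combine into a candidate for the entry $(I_e;E)$ of $C$ if two conditions hold. First, $I_e=I^2_e$ for every arc $e\ne f$ entering $C_2$. Second, there are $Y\in\mathcal N$ and $Z_e\in\mathcal N$, for the arcs $e$ entering $C_1$, such that
$$I_e\ge I^1_e+Z_e,\qquad E^1+\sum_eZ_e\ge I^2_f+Y,\qquad E^2+Y\ge E.\tag{6.2}$$

The algorithm takes the cheapest plan stored for $T$ and completes it by Lemma 6.3 below.

### 6.2 Analysis of the algorithm

**Lemma 6.2.** *The plan found has cost at most OPT.*

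*Proof.* For a cluster $C$, let $I^*_e$ be the true stock of the lots that enter $C$ by $e$ and end in $C$. Let $E^*$ be the true stock of the lots that start in $C$ and leave it. Put $m=4H$.

We show by induction that a cluster of height $a$ has an entry with the counters of the optimal plan, with cost at most that of the optimal drivers in the cluster, and with
$$I_e\le\Lambda^{2a+1}I_e^*,\qquad E\ge\Lambda^{m-2a-1}E^*.$$
Write $\langle G\rangle_k$ for a member of $\mathcal N$ between $\Lambda^kG$ and $\Lambda^{k+1}G$.

At a single vertex, take $I_e=\langle I_e^*\rangle_0$ and $E=\langle E^*\rangle_{m-1}$. A driver has $\pi(E^*)\le2b\delta_i$, so its export is permitted by (6.1). The lots at a node $\mu$ have class at most $\mathrm{cl}(w_\mu)$, so its import suffices.

Let $a\ge1$. By induction and (6.1), the two parts have entries with
$$I_e^k\le\Lambda^{2a-1}I_e^{k*},\qquad E^k\ge\Lambda^{m-2a+1}E^{k*}\qquad(k=1,2).$$
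Define three kinds of true stocks:

- $X^*$, for the lots that start in $C_1$ and end in $C_2$;
- $Y^*$, for the lots that start in $C_1$ and leave $C$;
- $Z_e^*$, for the lots that enter $C_1$ by $e$ and end in $C_2$.

With $e$ ranging over the arcs entering $C_1$,
$$I_e^*=I_e^{1*}+Z_e^*,\quad E^{1*}=X^*+Y^*,\quad I_f^{2*}=X^*+\sum_eZ_e^*,\quad E^*=E^{2*}+Y^*.$$
Choose
$$Z_e=\langle Z_e^*\rangle_{2a-1},\quad I_e=\langle I_e^*\rangle_{2a},\quad Y=\langle Y^*\rangle_{m-2a},\quad E=\langle E^*\rangle_{m-2a-1}.$$
Then $I_e^1+Z_e\le\Lambda^{2a}I_e^*\le I_e$ and $E^2+Y\ge\Lambda^{m-2a}E^*\ge E$. Since $m-2a+1\ge2a-1$, also
$$E^1+\sum_eZ_e\ge\Lambda^{2a-1}\Bigl(X^*+\sum_eZ_e^*\Bigr)+\Lambda^{m-2a+1}Y^*\ge I_f^2+Y.$$
So (6.2) holds. The remaining imports of $C$ are inherited from $C_2$, and their true stocks are unchanged. This completes the induction. ∎

**Lemma 6.3.** *Every plan stored for $T$ can be completed in polynomial time to a solution with $\mathrm{stop}(i)\le6b\delta_i+t+2$ for all drivers.*

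*Proof.* We claim that every stored entry has the following property. Suppose its drivers supply their chosen exports, its imports arrive, and seats move downstream. Then each node $\mu$ of the cluster can keep $w_\mu$ seats of permitted grades, while a stock at least $E$ leaves.

This is immediate for single vertices. It is preserved by (6.2), since $Z_e$ passes through $C_1$ unused, $Y$ passes through $C_2$ unused, and a larger stock can stand in for a smaller one.

Applied to $T$, the claim gives a fractional assignment $y_{i\mu}\ge0$ of the positive demands to upstream drivers, with
$$\sum_iy_{i\mu}=w_\mu,\qquad\sum_\mu y_{i\mu}\le n_i-h_i,\qquad\sum_\mu y_{i\mu}\,b^{-\mathrm{cl}(w_\mu)}\le6b\delta_i.$$
We find such an assignment by linear programming and turn it into a certificate.

For $V\ge0$, let $[V]_\tau$ consist of $\lfloor V/\tau\rfloor$ copies of $\tau$, together with the remainder if it is positive. Fix $\theta$ and write $\phi(V)=F_{[V]_\tau}(\theta)$. Then
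$$\phi(V+V')\le\phi(V)+\phi(V'),\qquad\phi(V-w)+\min(w,\theta)\le\phi(V)\quad\text{for }\tau\le w\le V.\tag{6.3}$$
For $\theta\ge\tau$ this holds because $\phi(V)=V$. For $\theta<\tau$, the value $\phi(V)$ is the measure of $[0,V]\cap P$, where $P=\{z:z\bmod\tau<\theta\}$. An interval of length $V'$ meets $P$ in measure at most $\phi(V')$. An interval of length at least $\tau$ meets $P$ in measure at least $\theta$. This proves (6.3).

Let $V_{v,j}$ be the amount of $y$ that crosses the arc leaving $v$ on its way to nodes whose demand has class $j$. Put $A_v=\bigcup_j[V_{v,j}]_{b^j}$. The two parts of (6.3) give the certificate inequalities at join vertices and at nodes, respectively. For a driver $i$, the multiset $A_i$ has sum at most $n_i-h_i$, and its number of elements is
$$\sum_j\lceil V_{i,j}/b^j\rceil\le6b\delta_i+t+1.$$
Theorem 4.1 finishes the proof. ∎

**Theorem 6.1.** *Let $b$ be a power of two with $2\le b\le K$, and let $t=\lfloor\log_bK\rfloor$. On an inverse tree, Algorithm 2 computes in $t^{O(t)}l^{O(1)}$ time a solution of cost at most OPT with $\mathrm{stop}(i)\le6b\delta_i+t+2$ for all drivers. In particular, cost at most OPT is reached*

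- *with $O(\delta_i+\log K)$ stops in $K^{O(\log\log K)}l^{O(1)}$ time;*
- *with $O(\delta_i\log^\gamma K+\log K)$ stops in polynomial time, for every fixed $0<\gamma\le1$.*

*Proof.* Lemmas 6.2 and 6.3 give the cost and the stops. Each rule involves a bounded number of stocks and counters, so the time is $(l|\mathcal N|)^{O(1)}$. Since $H^t\le t!\,\mathrm e^H\le t^tl^{O(1)}$, Lemma 6.1 bounds this by $t^{O(t)}l^{O(1)}$.

The first special case is $b=2$. For the second, let $b$ be the least power of two with $b\ge\max\{2,\log^\gamma K\}$. Then $t^t\le(\log K)^t\le b^{t/\gamma}\le K^{1/\gamma}$. ∎

## 7 Conclusion

On inverse trees, the inapproximability of ridesharing with stop constraint depends on the stop limits being rigid. With $\min\{2\delta_i,\lceil(1+\varepsilon)\delta_i\rceil+1\}$ stops, the optimal cost is reached in quasi-polynomial time without any additional seat. With $O(\delta_i\log^\gamma K+\log K)$ stops, it is reached in polynomial time. With $\delta_i+O(\delta_i^{1-\gamma})$ stops, reaching it remains NP-hard.

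Two questions are left open. The first is whether a constant multiple of the stop limits suffices in polynomial time. The second is whether one extra stop, instead of two, suffices in quasi-polynomial time when all limits are bounded by a constant. We have shown this only for limits at most 1.
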